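# Approximate Checking of ℓ-Diversity in Decomposable Marginals with an Optimal Pruning Exponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A publisher who releases several marginals of a table may need to verify that their maximum entropy reconstruction is $(c,\ell)$-diverse, although it can have exponentially many groups. For decomposable marginals, Kifer and Gehrke showed that groups can be pruned during the join. They bounded the number of survivors polynomially only when $\ell$ equals the number $m$ of sensitive values. Standard rounding gives a polynomial bound whose degree grows with $m$.

We show that when a factor $1+\epsilon$ of slack in $c$ is allowed, the degree can be lowered to $\kappa=\max(0,\lceil m/\ell\rceil-2)$. Fix $m,\ell,c,\epsilon$, and take $p$ decomposable marginals of an $N$-row table, each with at most $n$ groups. Our algorithm keeps $\tilde O(p^{\kappa})$ groups per block and, after sorting its input, takes time $\tilde O(n^3p^{2\kappa+1})$. Here $\tilde O$ hides powers of $\log(pN)$. The time is nearly linear in $p$ whenever $m\le2\ell$. For $c\ge1$, no rule that sees only the marginals joined so far can achieve a smaller pruning exponent. Without slack, and with $c$ in the input, checking is coNP-complete for all fixed $2\le\ell<m$.

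## 1. INTRODUCTION

A collection of anonymized marginals can describe a population far better than one anonymized table. It is also harder to audit, because marginals that are harmless separately may together reveal a sensitive value. Kifer and Gehrke [8] therefore require the maximum entropy distribution determined by the marginals to be $\ell$-diverse [9]. Their algorithm joins the marginals along a junction tree and discards groups as it goes. Their pruning theorem [8, Theorem 7.1] states that if a violation exists, then some violation survives.

The cost of this approach depends on how many groups survive. When $\ell$ equals the number $m$ of sensitive values, $m^2$ groups per block suffice [8]. How many are needed when $\ell<m$?

| Frequencies in a group | $z=0$ | $z=\pm1$ | $z=\pm2$ | $z=\pm3$ |
|---|---|---|---|---|
| (a) $(8,\ 8^{z},\ 8^{-z})$ | 4 | 0.98 | 7.98 | 63.98 |
| (b) $(8,\ 8^{z},\ 8^{z},\ 8^{-z},\ 8^{-z})$ | 2 | 0.49 | 0.89 | 0.98 |

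**Figure 1: Ratio of head to tail for $\ell=2$**

Figure 1 shows two ways in which the frequencies in a group might depend on a parameter $z$. In (a), moving far in either direction lets one value dominate, so the extreme groups expose a violation. In (b), the values grow in pairs, and the only violation of $(1,2)$-diversity is at $z=0$. If marginals that have not yet been joined can shift $z$, then in (b) we must keep a group for every $z$. This suggests that each direction in which a violation can hide uses up another $\ell$ sensitive values.

We will prove that this count is correct. Sections 2 and 3 introduce notation and review existing pruning rules. Section 4 gives a new rule and shows that it can be applied to many blocks at once with little total error. Section 5 derives the main theorem. For decomposable marginals and fixed $m,\ell,c,\epsilon$, keeping $\tilde O(p^\kappa)$ groups per block is enough either to find a violation of $(c,\ell)$-diversity or to certify $((1+\epsilon)c,\ell)$-diversity, where

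$$\kappa=\max\bigl(0,\ \lceil m/\ell\rceil-2\bigr).$$

For example, $m=14$ and $\ell=6$ give $\kappa=1$, whereas standard rounding uses a 13-dimensional grid. Section 6 contains the lower bounds.

Our contributions are thus the optimal exponent for local pruning with slack when $c\ge1$, and an extension of nearly linear dependence on $p$ from $m=\ell$ to all $m\le2\ell$. The theorem of [8] is exact and ours is not. We show that, unless P = NP, the slack cannot be removed in polynomial time for any $2\le\ell<m$ when $c$ is part of the input.

## 2. PRELIMINARIES

We work in the setting of [8, Section 7].

### 2.1 Decomposable Marginals

Let $T$ be a table with $N\ge3$ rows and one sensitive attribute $C$, which has $m$ values. We are given $p$ marginals $T_v$, each containing $C$, and a rooted *junction tree* on them. This is a tree in which the nodes containing any given attribute form a connected subtree. A *group* of $T_v$ is a value $x$ of its nonsensitive attributes that occurs in $T$. Each marginal has at most $n$ groups.

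For a group $x$ of $T_v$, define a vector indexed by the sensitive values $s$:

$$\phi_v(x)_s=\begin{cases}T_v(x,s)&\text{if $v$ is the root,}\\ T_v(x,s)\,/\,T_{v\cap\mathrm{parent}(v)}(x,s)&\text{otherwise.}\end{cases}$$

In the denominator $x$ is projected onto the shared attributes, and $0/0=0$. If $x$ does not occur, then $\phi_v(x)=0$. The nonzero entries of $\phi_v(x)$ are within a factor $N$ of one another.

For a tuple $t$ of nonsensitive values, the maximum entropy counts are [8, Equation 2]

$$r(t)_s=\prod_v\phi_v(t_v)_s.\tag{1}$$

A choice of one group at each node is *consistent* if adjacent nodes agree on their shared attributes. By the junction tree property, a consistent choice defines a tuple $t$. Every $t$ with $r(t)\ne0$ arises in this way.

### 2.2 Diversity

Throughout, $2\le\ell\le m$, and $d=m-\ell+1$ is the size of the tail.

**DEFINITION 2.1 (MARGIN).** *The margin $\mu(r)$ of a nonnegative vector $r\neq0$ is the sum of its $d$ smallest entries divided by its largest entry. We set $\mu(0)=\infty$. A tuple $t$ violates $(c,\ell)$-diversity if $\mu(r(t))<1/c$. The marginals are maxent $(c,\ell)$-diverse if no tuple does.*

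Nonzero vectors have margin at most $d$, so we assume $c\ge1/d$. Running times exclude reading the input and sorting each marginal on the attributes it shares with each neighbor. They also suppress factors polynomial in the bit lengths of $c$ and $\epsilon$.

## 3. PRUNING RULES

We first review what earlier methods give (Section 3.1), and then define the quantity that our rule preserves (Section 3.2).

### 3.1 Current Pruning Rules

In a partial join, a *block* consists of the groups that agree on everything needed for later joins. Kifer and Gehrke [8] keep the convex hull of each block. This is exact, but they give no polynomial bound on the size of the hull. For $\ell=m$ they keep only the groups that maximize the ratio of two frequencies. They also give a relaxed sufficient test, whose guarantee decays as $(1-\epsilon)^p$.

A second approach is to round the logarithms of the frequencies and keep one vector per grid cell. This underlies approximate Pareto sets [13] and approximation schemes for inference on junction trees [5, 10]. Those papers do not treat $\ell$-diversity, but the technique transfers directly. Log-ratios range up to $p\ln N$, and the grid spacing must be about $\epsilon/p$ because errors add over the marginals. For fixed $m$ this keeps $O\bigl((p^2\ln N/\epsilon)^{m-1}\bigr)$ groups per block.

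To do better we must address both the dimension of this grid and the accumulation of errors.

### 3.2 A Truncated Score

From now on we take logarithms, so vectors have entries in $\mathbb R\cup\{-\infty\}$ and joining groups adds their vectors. The *support* of a vector is the set of its finite coordinates. A *head* is a coordinate with the largest entry. Fix parameters $W\ge1$ and $0<\delta\le1/2$.

**DEFINITION 3.1 (SCORE).** *The score $f(y)$ is the sum of the $d$ smallest of the $m$ numbers*
$$\exp\bigl(\max(y_s-\max\nolimits_{s'}y_{s'},\,-W)\bigr).$$
*If $y$ has empty support, then $f(y)=\infty$.*

**PROPOSITION 3.1.** *Let $y$ and $y'$ have the same nonempty support $Z$.*

1. *$\mu(e^y)\le f(y)\le\mu(e^y)+de^{-W}$.*
2. *If the numbers $y'_s-y_s$, $s\in Z$, lie in an interval of length $\theta$, then $f(y')\le e^\theta f(y)$.*
3. *If $h$ is a head of both vectors and $y'_s-y'_h\le\max(y_s-y_h,-W)$ for all $s\in Z$, then $f(y')\le f(y)$.*
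4. *If fewer than $\ell$ entries of $y'$ exceed $\max_s y'_s-W$, then $f(y')\le f(y)$.*

*Proof.* Truncation raises each normalized entry by between $0$ and $e^{-W}$, which gives (1). In passing from $y$ to $y'$, each of the $m$ numbers in Definition 3.1 grows by a factor of at most $e^\theta$ in case (2), and does not grow in case (3). In case (4), at least $d$ of the numbers for $y'$ equal $e^{-W}$. Hence $f(y')=de^{-W}$, the least possible score. ∎

## 4. A NEW PRUNING RULE

Section 4.1 describes a procedure for vectors on a grid and bounds its output. Section 4.2 shows that it preserves the score of a sum of many vectors. Section 4.3 removes the grid assumption. Lists may contain equal vectors, which are treated as different items.

### 4.1 Reducing a List

Let $A$ be a list of vectors with a common nonempty support. Let $\pi$ be a partition of this support into *classes*, such that $a_s-a_{s'}$ is the same for all $a\in A$ whenever $s$ and $s'$ share a class. The partition into singletons always qualifies.

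A class is *large* if it has at least $\ell$ elements. Two vectors $a,a'$ *clash* on a pair $\{s,s'\}$ from different classes if $a_s-a_{s'}=a'_s-a'_{s'}$. Put

$$w=\lceil 2m^6W/\delta\rceil,\qquad R=m^4w.$$

**Algorithm 1: Reduce$(A,\pi)$**

1. If $\pi$ has one class, keep any one vector. If it has two, choose $s$ and $s'$ from different classes, and keep a vector with the largest and a vector with the smallest value of $a_s-a_{s'}$.
2. Otherwise, if $\pi$ has at least two large classes, choose $s$ and $s'$ from two of them. Split $A$ by the value of $a_s-a_{s'}$. Recurse on each part with these two classes merged.
3. Otherwise, do the following.
   - For each ordered pair $(h,g)$ in the support, allowing $h=g$, build a list $P_{h,g}$. Scan $A$ in nonincreasing order of $a_h-a_g$, and add each vector that clashes with no vector already in $P_{h,g}$. Stop when the list has $w$ members or the scan ends. Members of these lists are *pivots*.
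   - Create a bucket for each pivot and each pair $\{s,s'\}$ from different classes. Place each vector that clashes with some pivot in the bucket of one such clash. *Drop* all other vectors.
   - Recurse on each nonempty bucket with the classes of its $s$ and $s'$ merged.

Every recursive call satisfies the condition on $\pi$. A pivot clashes with itself, so it is always passed to a deeper call. We will also use the following fact.

> $(*)$ If $a$ is dropped, then every list $P_{h,g}$ of that call has exactly $w$ members, and each member $a'$ satisfies $a'_h-a'_g\ge a_h-a_g$.

Indeed, $a$ clashes with no pivot, so any scan that reached $a$ would have made it a pivot.

**LEMMA 4.1 (SIZE).** *Suppose that each difference $a_s-a_{s'}$ on the support takes at most $L$ values over $A$. Then Reduce, started from singletons, keeps at most $2R^{m-2}\max(1,L/R)^\kappa$ vectors.*

*Proof.* Define
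$$\Phi(\pi)=\sum_{B\in\pi\text{ large}}\bigl(\lfloor|B|/\ell\rfloor-1\bigr).$$
No merge decreases $\Phi$, and merging two large classes increases it by at least 1.

Every partition passed to a recursive call has at least two classes. If none is large, then $\Phi=0$. If exactly one is large, it has at most $m-1$ elements, so $\Phi\le\lfloor(m-1)/\ell\rfloor-1=\lceil m/\ell\rceil-2$. If several are large, then $\Phi\le\lfloor m/\ell\rfloor-2$. In all cases $\Phi\le\kappa$.

A path in the recursion tree therefore has at most $m-2$ branching calls, of which at most $\kappa$ use step 2. Step 2 has at most $L$ children and step 3 has at most $R$. A uniformly random descent thus reaches any given leaf with probability at least $R^{-(m-2)}\max(1,L/R)^{-\kappa}$. This bounds the number of leaves, and each leaf keeps at most two vectors. ∎

To *reduce* an arbitrary list, we discard the vectors with empty support, split the rest by support, and run Algorithm 1 on each part starting from singletons.

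### 4.2 Reducing Many Lists at Once

If $k$ lists are rounded, the grid spacing must be $\delta/k$ to keep the total error below $\delta$. The pivots of one list may then be very close together. The next lemma combines small moves from many lists, which is why $w$ need not depend on $k$.

**LEMMA 4.2 (HALVING).** *Consider at most $k$ lists $A_i$ whose finite entries are multiples of $\delta/k$. Let $a_i\in A_i$, and let $b$ be any vector with $f(b+\sum_i a_i)<\infty$. Then there are $a'_i\in A_i$ with*
$$f\Bigl(b+\sum_i a'_i\Bigr)\le f\Bigl(b+\sum_i a_i\Bigr)$$
*such that, for all but at most $k/2$ indices $i$, the vector $a'_i$ is kept when $A_i$ is reduced.*

*Proof.* Let $y=b+\sum_i a_i$, let $Z$ be its support, and let $J=\binom m2$. Call $i$ *stranded* if $a_i$ is dropped in step 3 of some call. Suppose that more than $k/2$ indices are stranded. We will replace a nonempty set of their vectors by pivots of the calls that dropped them, without increasing the score.

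*Choosing the indices.* For stranded $i$, let $\pi_i$ be the partition in the call that dropped $a_i$. It has at most one large class. Say that $i$ *separates* a pair in $Z$ if the two elements lie in different classes of $\pi_i$.

Let $I$ initially contain all stranded indices. While some pair is separated by at least one but at most $k/(2J)$ members of $I$, delete those members. Each pair causes at most one such step, so at most $k/2$ indices are deleted and $I$ remains nonempty. Every pair in $Z$ is now separated either by no member of $I$ or by more than $k/(2J)$ members. Call pairs of the second kind *split*.

Not being split is an equivalence relation on $Z$. Let $\pi^*$ be its partition. Two large classes of $\pi^*$ would lie in the same class of every $\pi_i$, $i\in I$, and would therefore coincide. So $\pi^*$ has at most one large class.

Let $h$ be a head of $y$. Choose $g$ in the large class of $\pi^*$ if there is one, and put $g=h$ otherwise. For $i\in I$, let $P_i$ be the list $P_{h,g}$ of the call that dropped $a_i$. By $(*)$ it has $w$ members.

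*Breaking ties.* We claim that each $a_i$, $i\in I$, can be replaced by a member of $P_i$ so that the new sum $y'$ satisfies

$$|y'_s-y'_{s'}|\ge W\quad\text{for every split pair }\{s,s'\}.\tag{2}$$

Let $q=\lfloor k/(2J^2)\rfloor$. Give each split pair a *team* of $q$ members of $I$ that separate it. The teams can be chosen greedily to be disjoint, since each pair has more than $Jq$ candidates.

The members of the team of $\{s,s'\}$ sort their lists by $a_s-a_{s'}$ and all take the pivot of the same rank. This rank is uniform in $\{1,\dots,w\}$. Every member of $I$ outside the teams takes a uniform pivot. The choices of different teams and of the other members are independent.

Fix a split pair. Condition on every choice except that of its team or, if $q=0$, that of one member separating it. Pivots in one list do not clash, so in each list that is still random their values of $a_s-a_{s'}$ are distinct multiples of $\delta/k$. The $w$ equally likely values of $y'_s-y'_{s'}$ are therefore spaced at least
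$$\max(q,1)\,\delta/k\ \ge\ \delta/(4J^2)$$
apart. At most $8J^2W/\delta+1$ of them lie in $(-W,W)$. Since
$$J(8J^2W/\delta+1)\le9J^3W/\delta<w,$$
a union bound proves the claim.

*Comparing scores.* The vector $y'$ has support $Z$. On $Z$, the shift $z=y'-y$ is constant on each class of $\pi^*$, because each replaced vector and its pivot belong to the same call. By $(*)$ we have $z_h\ge z_g$.

Let $h'$ be a head of $y'$, and let $B$ be its class in $\pi^*$. By (2), every entry of $y'$ outside $B$ is at most $y'_{h'}-W$. If $B$ is not large, Proposition 3.1(4) gives $f(y')\le f(y)$. If $B$ is large, then $g\in B$, and
$$y'_h=y_h+z_h\ \ge\ y_{h'}+z_g=y'_{h'}.$$
So $h$ is a head of $y'$, and it lies in $B$. Differences within $B$ are unchanged, so Proposition 3.1(3) gives $f(y')\le f(y)$.

*Finishing.* Each new vector reaches a deeper call than the vector it replaced. Depths are bounded, so after finitely many repetitions at most $k/2$ indices are stranded.

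The vector of every other index reaches a call that executes step 1. We replace these vectors one at a time. If the call has one class, switching to its kept vector shifts all finite entries equally and leaves the score unchanged. If it has two, we switch to the kept vector that most favors the class containing a current head. That coordinate remains a head, and Proposition 3.1(3) applies. ∎

Randomness is used only in this proof. The procedure itself is deterministic.

### 4.3 Pruning at All Scales

**DEFINITION 4.1 (PRUNE).** *Let $k^*$ be a power of two. For each $k\in\{1,2,4,\dots,k^*\}$, round the finite entries of the vectors in $A$ down to multiples of $\delta/k$ and reduce the resulting list. $\mathrm{Prune}(A,k^*)$ consists of the original vectors whose rounded versions are kept for at least one $k$.*

**THEOREM 4.3 (SIMULTANEOUS PRUNING).** *Consider at most $k^*$ lists $A_i$, vectors $a_i\in A_i$, and any vector $b$ with $f(b+\sum_i a_i)<\infty$. There are $a'_i\in\mathrm{Prune}(A_i,k^*)$ with*
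$$f\Bigl(b+\sum_i a'_i\Bigr)\le e^{2\delta(1+\log_2k^*)}\,f\Bigl(b+\sum_i a_i\Bigr).$$

*Proof.* Initially all indices are *unsettled*. We run rounds $k=k^*,k^*/2,\dots,1$, and each round begins with at most $k$ unsettled indices.

In round $k$, absorb the settled vectors into $b$ and round the other lists to multiples of $\delta/k$. Apply Lemma 4.2, undo the rounding, and settle every index whose chosen vector was kept. At most $k/2$ indices remain unsettled, so none remain after the last round.

Rounding lowers each finite entry of the sum by between $0$ and $\delta$, and undoing it raises each by between $0$ and $\delta$. By Proposition 3.1(2), a round multiplies the score by at most $e^{2\delta}$. ∎

## 5. ALGORITHMS

Theorem 4.3 makes pruning cheap on disjoint parts of the tree. Errors from nested parts still accumulate, so we join the marginals in a balanced order.

Attach a dummy parent to the root, with a single group that is consistent with everything. The tree now has $p$ edges. If node $v$ chooses group $x$, the edge above $v$ carries the vector $\ln\phi_v(x)$.

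A *boundary node* of a subtree is a node of it that touches an edge outside it. A *cluster* is a subtree with at least one edge and at most two boundary nodes. We use the following consequence of [4, Theorem 1].

**THEOREM 5.1 (TOP TREES [4]).** *For any tree with $p$ edges, one can build in time $O(p\log 2p)$ a binary hierarchy of clusters with $H=O(\log 2p)$ levels. Its leaves are the edges and its root is the whole tree. Two siblings share exactly one node, and their parent is their union.*

Given $0<\epsilon\le1$, set
$$\lambda=1+\lceil\log_2p\rceil,\qquad W=\lceil\ln(4dc/\epsilon)\rceil,$$
and let $\delta$ be the largest power of $1/2$ not exceeding $\epsilon/(8(\lambda^2H+2))$. Store every finite entry of $\ln\phi_v(x)$ as a binary fraction with error at most $\delta/p$. For a cluster $U$ with $|U|$ edges, put
$$j(U)=\lfloor\log_2|U|\rfloor,\qquad k(U)=2^{\lambda-1-j(U)}.$$
A *group of $U$* is a consistent choice of groups at its nodes. Its vector is the sum of the stored vectors on the edges of $U$.

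**Algorithm 2: Check$(c,\ell,\epsilon)$**

1. Visit the clusters from the bottom up. At each cluster $U$:
   - If $U$ is an edge, its *candidates* are all of its groups. Otherwise they are formed by combining one retained group from each child, provided the two agree at the shared node.
   - Split the candidates into *blocks* according to their choices at the boundary nodes of $U$.
   - From each block $A$, retain $\mathrm{Prune}(A,k(U))$.
2. Evaluate (1) exactly for each group retained at the root. Report a violation of $(c,\ell)$-diversity if one is found, and accept otherwise.

**THEOREM 5.2 (CORRECTNESS AND COST OF PRUNING).** *Consider marginals as in Section 2.1, with $2\le\ell\le m$, $c\ge1/d$ and $0<\epsilon\le1$. Let $Q=(m/\epsilon)\log_2(2p)\ln(4mc/\epsilon)$.*

1. *If some tuple violates $((1+\epsilon)c,\ell)$-diversity, then a group retained at the root violates $(c,\ell)$-diversity.*
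2. *Each block retains at most $K=Q^{O(m)}(p\ln N)^\kappa$ groups.*
3. *The running time is $Q^{O(m)}\,n^3\,p^{2\kappa+1}(\ln N)^{2\kappa+O(1)}$.*

*The implied constants are absolute.*

*Proof.* (1) Let $t$ be such a tuple. By Proposition 3.1(1),
$$f(\ln r(t))<\frac1c\Bigl(\frac1{1+\epsilon}+\frac\epsilon4\Bigr)\le\frac{1-\epsilon/4}{c}.$$
Passing between exact and stored vectors changes each finite entry of the total by at most $\delta$. It therefore costs a factor of at most $e^{2\delta}$ in either direction.

Divide the clusters into *batches* according to their height in the hierarchy and their value of $j(U)$. There are at most $\lambda H$ batches. The clusters in a batch are edge-disjoint, so there are at most $p/2^{j(U)}\le k(U)$ of them.

Process the batches in order of height. We modify $t$ as we go, so that its restriction to each maximal processed cluster is a retained group. When a batch is reached, the restriction of $t$ to each of its clusters is then a candidate. Apply Theorem 4.3 to the blocks containing these candidates, with $b$ the sum over all edges outside the batch.

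The resulting replacements preserve the choices at boundary nodes. Hence they preserve consistency, and they do not affect any edge outside the batch. The invariant is restored, and the score has grown by a factor of at most $e^{2\delta\lambda}$.

We end with a group $t'$ retained at the root. The total factor lost is at most $e^{2\delta(\lambda^2H+2)}\le e^{\epsilon/4}$. Thus
$$\mu(r(t'))\le f(\ln r(t'))<e^{\epsilon/4}(1-\epsilon/4)/c\le1/c.$$

(2) The finite entries of a candidate's vector differ by at most $|U|(\ln N+2\delta/p)\le2|U|\ln N$. Also $|U|\,k(U)<2^\lambda<4p$. At any scale $k\le k(U)$, a difference of rounded entries therefore takes at most
$$16p\ln N/\delta+3\le Rp\ln N$$
values. There are at most $\lambda$ scales and $2^m$ supports, so Lemma 4.1 gives the bound
$$K=\lambda\,2^{m+1}R^{m-2}(p\ln N)^\kappa.$$
Finally, $R=O(m^{10}W\lambda^3/\epsilon)=Q^{O(1)}$.

(3) The node shared by two siblings is a boundary node of both, so together they have at most three boundary nodes. Each of the $2p-1$ clusters thus has at most $n^3K^2$ candidates. A candidate is stored as its vector, its boundary choices and two pointers.

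In Reduce, a vector enters at most one call at each depth. Sorting and comparing with pivots therefore cost $(Q\ln N)^{O(1)}$ per candidate, over all scales. At the root we evaluate at most $K$ tuples. Each takes time $p\,(Q\ln N)^{O(1)}$ using balanced products and fast integer multiplication. ∎

A reported violation is always real, and acceptance certifies $((1+\epsilon)c,\ell)$-diversity. To certify a prescribed constant $c$, a publisher can run the test with $c/(1+\epsilon)$. When the tail is short, the dependence on $m$ can be improved.

**COROLLARY 5.3.** *Under the same assumptions, one can find a violation of $(c,\ell)$-diversity or certify $((1+\epsilon)c,\ell)$-diversity in time $Q^{O(d)}n^3p^{2\kappa+1}(\ln N)^{2\kappa+O(1)}$.*

*Proof.* If $m\le2d$, this is Theorem 5.2. Otherwise, restrict the vectors $\phi_v(x)$ to a set of $2d$ sensitive values and use $\ell'=d+1$. The tail still has size $d$, and the exponent $\kappa$ of the restricted problem is zero. Restriction never lowers a margin, and it preserves the margin when the set contains a head and the tail. So it suffices to run Algorithm 2 on each of the at most $m^{2d}$ sets. ∎

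## 6. LOWER BOUNDS

A hard instance must consist of true marginals of one table with polynomially many rows. Section 6.1 gives a construction with this property. We use it to show that the exponent $\kappa$ (Section 6.2) and the slack (Section 6.3) are necessary.

### 6.1 From Graphs to Tables

Let $G$ be a directed graph with vertex layers $V_0,\dots,V_p$, where $p\ge2$. Each layer has one or two vertices, and $|V_0|=|V_p|=1$. Edges go from one layer to the next, and there are no parallel edges. Let $V$ be the set of all vertices. A path is *full* if it runs from $V_0$ to $V_p$. An edge is *outer* if it touches $V_0$ or $V_p$, so only full paths contain two outer edges.

**LEMMA 6.1 (REALIZATION).** *Let positive integer weights $\omega_e(s)$, positive integers $\sigma_s$, and an integer $M\ge8\max_{e,s}\omega_e(s)$ be given. There is a table on $X_0,\dots,X_p,C$ with $2M|V|\sum_s\sigma_s$ rows, in which each $X_i$ has at most four values, whose marginals on $\{X_{i-1},X_i,C\}$ have these properties.*

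1. *The tuples with $r(t)\ne0$ correspond to the paths of $G$, including the empty path. Up to a positive factor independent of $s$,*
$$r(t)_s=\theta_s\,\sigma_s\prod_{e\in\mathrm{path}}\omega_e(s),\qquad\theta_s\in[1/4,1].$$
*Values with identical weights have equal $\theta_s$, and all $\theta_s$ equal 1 on a full path.*
2. *The first $i$ marginals depend only on $M$, $|V|$, $\sigma$ and the weighted graph on $V_0,\dots,V_i$.*

*Proof.* Let $X_i$ take values in $V_i\cup\{\mathsf{pre},\mathsf{post}\}$. The tuple of a path lists its vertices in their positions, with $\mathsf{pre}$ before them and $\mathsf{post}$ after them. The empty path is all $\mathsf{pre}$.

Write $\mathrm{in}_s(x)$ and $\mathrm{out}_s(x)$ for the total weights entering and leaving $x$. Their sum is at most $M/2$. For each sensitive value $s$, take $\sigma_s$ copies of the following rows:

- for each edge $e$, $\omega_e(s)$ rows for the path $e$;
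- for each vertex $x$, $M-\mathrm{in}_s(x)-\mathrm{out}_s(x)$ rows for the one-vertex path $x$;
- $M|V|+\sum_e\omega_e(s)$ rows for the empty path.

One copy has $2M|V|$ rows, and each vertex occurs in $M$ of them. In the marginal on $(X_{i-1},X_i)$, one copy contributes these counts:

| Cell | Count |
|---|---|
| an edge $e$ | $\omega_e(s)$ |
| $(\mathsf{pre},x)$ | $M-\mathrm{in}_s(x)$ |
| $(x,\mathsf{post})$ | $M-\mathrm{out}_s(x)$ |
| $(\mathsf{pre},\mathsf{pre})$ | the count of $X_i=\mathsf{pre}$ |
| $(\mathsf{post},\mathsf{post})$ | the count of $X_{i-1}=\mathsf{post}$ |

All other cells are empty and $X_0$ is never $\mathsf{post}$, so only tuples of paths have $r(t)\ne0$. In (1), the counts in the last two lines cancel against denominators. A path from $x$ to $x'$ with $j$ edges therefore has
$$r(t)_s=\sigma_sM^{1-j}\Bigl(1-\frac{\mathrm{in}_s(x)}M\Bigr)\Bigl(1-\frac{\mathrm{out}_s(x')}M\Bigr)\prod_e\omega_e(s).$$
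The empty path has $r(t)_s=\sigma_s(M|V|+\sum_e\omega_e(s))$, and the second factor lies between $M|V|$ and $2M|V|$. This proves property 1.

Property 2 follows from the table of counts by induction on $i$. The $(\mathsf{pre},\mathsf{pre})$ count is the total minus the other cells. ∎

These marginals are decomposable, and their junction tree is a chain.

### 6.2 The Exponent

Fix $m>2\ell$, so that $\kappa\ge1$, and fix $c\ge1$. The next lemma generalizes Figure 1(b).

**LEMMA 6.2 (HIDING A ZERO SUM).** *Give each edge $e$ of $G$ a label $z(e)\in\{-1,0,1\}^\kappa$. Lemma 6.1 yields a table with $O(p)$ rows in which full paths with label sum zero violate $(c,\ell)$-diversity, and no other tuple violates even $(1,\ell)$-diversity.*

*Proof.* Since $(\kappa+1)\ell\le m-1$, we can divide the sensitive values into one value $h$ and sets $C_0,\dots,C_\kappa$ of at least $\ell$ values each. Extend the labels by $z_0(e)=-\sum_{j\ge1}z_j(e)$, and fix an integer $\beta>4dc$.

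For $s\in C_j$, put $\omega_e(s)=\beta^{\kappa+z_j(e)}$ and $\sigma_s=4\beta$. Put $\sigma_h=1$, and let $\omega_e(h)$ be $\beta^{\kappa+1}$ on outer edges and $\beta^\kappa$ elsewhere. Take $M=8\beta^{2\kappa}$.

Consider a path with $o$ outer edges and extended label sum $(u_0,\dots,u_\kappa)$, so that $\sum_ju_j=0$. Up to a common factor, the count of $h$ is $\theta_h\beta^o$, and all $s\in C_j$ have the same count $4\theta_s\beta^{1+u_j}$.

If the path is not full, then $o\le1$ and some $u_j\ge0$. If it is full and $u\ne0$, then $o=2$ and some $u_j\ge1$. In both cases the count on that $C_j$ is at least the count of $h$. The largest count is then attained at least $\ell$ times, so the margin is at least 1.

If the path is full and $u=0$, then $h$ has count $\beta^2$ and every other value has count $4\beta$. The margin is $4d/\beta<1/c$. ∎

We build graphs by connecting two kinds of pieces in series. A *wire* of value $z$ is a path whose labels sum to $z$. A *switch* of value $z$ consists of two wires of equal length, at least 2, with common endpoints and values $0$ and $z$.

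**DEFINITION 6.1 (SAFE LOCAL RULE).** *A local rule selects groups from a partial join as a function of the marginals joined so far and of $p,N,m,\ell,c$. It is safe if, whenever $(c,\ell)$-diversity is violated, some selected group extends to a tuple violating $(1,\ell)$-diversity.*

Safety allows an arbitrary constant factor of slack. It thus asks for no more than the guarantee in Theorem 5.2(1) at any threshold of at least 1.

**THEOREM 6.3 (OPTIMALITY OF THE EXPONENT).** *Fix $m>2\ell$ and $c\ge1$. For infinitely many $p$, there is a chain of $p$ marginals of a table with $O(p)$ rows on which every safe local rule keeps $\Omega(p^\kappa)$ groups in one block of the join of a prefix of the chain.*

*Proof.* For each of the $\kappa$ unit vectors, take $q$ switches of length 2 with that value. Follow them with a wire of length $q$ and value $-\tau$, where $\tau\in\{0,\dots,q\}^\kappa$. Then $p=(2\kappa+1)q$.

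Apply Lemma 6.2. The resulting tables have the same number of rows and, by Lemma 6.1(2), the same first $2\kappa q$ marginals. A local rule therefore selects the same groups from the join of these marginals for every $\tau$.

Each table has a violation of $(c,\ell)$-diversity. In the table for $\tau$, every violation of $(1,\ell)$-diversity traverses all the switches with label sum $\tau$. A safe rule must thus select a different group for each of the $(q+1)^\kappa$ values of $\tau$. These groups end at the same vertex, so they lie in one block. ∎

For algorithms that need not prune, we obtain a conditional bound under the Strong Exponential Time Hypothesis (SETH). We use this result of Abboud et al. [1]: under SETH, for every $\alpha>0$ there is an $\alpha'>0$ such that Subset Sum with $\nu$ items and target $S$ cannot be solved in time $O(S^{1-\alpha}2^{\alpha'\nu})$.

**THEOREM 6.4 (RUNNING TIME).** *Assume SETH, and fix $m>3\ell$, $c\ge1$ and $\gamma>0$. No algorithm running in time $O(p^{\kappa-\gamma})$ distinguishes marginals that are maxent $(1,\ell)$-diverse from marginals that are not maxent $(c,\ell)$-diverse. This holds even for chains with $n\le16$ and $N=O(p)$.*

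*Proof.* Here $\kappa\ge2$, and we may assume $\gamma\le1/2$. Take a Subset Sum instance whose items are positive and at most $S$. Write each item as a vector of $\kappa$ digits in base $B=\lfloor S^{1/\kappa}\rfloor+1$.

A subset sums to $S$ exactly when the sum $\tau$ of its digit vectors satisfies $\sum_j\tau_jB^{j-1}=S$. Each $\tau_j$ lies in $[0,\nu B)$ and is determined modulo $B$ by the earlier coordinates. We can therefore enumerate at most $\nu^\kappa$ possible vectors $\tau$.

For each one, use a switch of length $B$ for every item, with the item's digit vector as its value. Follow these with a wire of length $\nu B$ and value $-\tau$. Then $p=2\nu B$, and the marginals of Lemma 6.2 can be written down in time $\tilde O(p)$. The supposed algorithm would solve Subset Sum in time $O(\nu^{2\kappa}S^{1-\gamma/\kappa})$, contradicting [1]. ∎

### 6.3 The Slack

**THEOREM 6.5 (EXACT CHECKING).** *Fix $2\le\ell<m$. With a rational $c$ in the input, deciding maxent $(c,\ell)$-diversity is coNP-complete, even for chains with $n\le16$ and with the table given row by row.*

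*Proof.* A violating tuple can be verified using (1), so the problem is in coNP.

We reduce from Exact Cover by 3-Sets [7], with $\nu$ sets and $\nu'$ elements. Give the elements distinct, polynomially bounded primes $q_i>2(3\nu+\nu')$, and let $\rho_i=q_i/(q_i-1)$. A nontrivial product of integer powers of the $\rho_i$ is never 1, since the largest $q_i$ that occurs cannot cancel.

We now label edges by ratios. Each set gets a switch of length 2. One edge of the switch carries the product of the $\rho_i$ over the set, and its other edges carry 1. A final wire has $\nu'$ edges, carrying the ratios $1/\rho_i$. The product $\rho$ along any path has at most $3\nu+\nu'$ factors $\rho_i^{\pm1}$, so it lies in $[1/2,2]$. On a full path, $\rho=1$ exactly when the selected sets form an exact cover.

For an edge with ratio $A_e/B_e$ in lowest terms, give the first sensitive value weight $A_e^2$, the second weight $B_e^2$, and all others weight $A_eB_e$. For $\ell-1$ of those others, multiply the weight by 16 on outer edges. This is possible because $m-2\ge\ell-1$. Lemma 6.1 with $\sigma_s=1$ gives a table of polynomial size.

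On a path that is not full, all counts lie in $[1/8,16]$ up to a common factor, so the margin is at least $d/128$. On a full path the margin is
$$(\rho+1/\rho+d-2)/256.$$
Let $\Gamma=\prod_eA_eB_e$. If $\rho=a/b\ne1$ in lowest terms, then $\rho+1/\rho-2=(a-b)^2/(ab)\ge1/\Gamma$. With $c=256/(d+1/\Gamma)$, a violation therefore exists exactly when an exact cover does. ∎

Thus $\ell=m$, the case solved in [8], is the only one that admits exact polynomial-time checking for all $c$, unless P = NP.

## 7. RELATED WORK

Recursive $(c,\ell)$-diversity is due to Machanavajjhala et al. [9]. The closest work to ours is [8], which introduced the maxent requirement and the join-and-prune framework. Step 1 of Algorithm 1 is their rule of keeping extreme ratios. Yao, Wang and Jajodia [14] study the complexity of checking views against a different, combinatorial privacy criterion.

The best general technique that we know to apply here is the rounding of [5, 10, 13], discussed in Section 3.1. Repeatedly merging and shrinking summaries is standard for coresets [3], and our join order comes from top trees [4]. Keeping a subfamily that serves every possible completion is the idea of representative families [11]. The branching in step 3 follows the proof of the sunflower lemma [6]. To our knowledge, the accounting by large classes in Lemma 4.1 and the simultaneous replacement in Lemma 4.2 are new.

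The lower bounds also borrow familiar devices. Splitting numbers into digits and guessing the carries appears in [2]. Encoding exact cover by primes is used for Product Partition [12], and de Campos [5] detects a balanced product through a strictly concave function. Lemma 6.1 realizes such encodings with marginals of a small table.

## 8. CONCLUSIONS AND FUTURE WORK

For decomposable marginals, with constant slack and $c\ge1$, the number of groups that local pruning must keep is governed by the ratio $m/\ell$. The exponent is zero up to $m=2\ell$, and it rises by one for every further $\ell$ sensitive values.

Several questions remain. Theorems 5.2 and 6.4 leave the exponent of $p$ in the running time between $\kappa$ (under SETH) and $2\kappa+1$. We do not know whether the cubic dependence on $n$ is needed. Finally, the factor $Q^{O(m)}$ is large and we have run no experiments, so the practical value of the rule has yet to be measured.
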